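# Sharp Rates of Trend to Equilibrium for the Kinetic Fokker-Planck Equation with Reflecting Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confined gas is thermalized both by the medium and by the wall of its container. We determine the resulting relaxation rate for the kinetic Fokker-Planck equation in any bounded Lipschitz domain. For diffusion $\sigma$, friction $\beta$ and accommodation coefficient $\alpha\in[0,1]$, the rate is comparable to
$$\min\{\beta+\alpha^{2/3}\sigma^{1/3},\ \sigma/\beta^2\},$$
with constants depending only on the domain. This holds in $L^2$, and in relative entropy for all data of finite free energy. We also find the exact low-friction asymptotics of the spectral gap. A diffusive wall gives the same rate as an absorbing one, while weakly accommodating and specular walls give variational problems over the first integrals of the billiard. For ergodic billiards the constants are explicit.

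## 1. Introduction

### 1.1. Motivation

Hwang, Jang, Jo and Lee [18] used neural networks to study how the boundary condition and the diffusion and friction coefficients affect the relaxation of a gas in an interval. They followed the free energy of solutions far from equilibrium, and saw specular and diffusive walls lead to the same Maxwellian at different rates. For specular walls they showed that the kinetic energy relaxes like $e^{-2\beta t}$. Their experiments raise the question of how the relaxation time depends jointly on the wall and on the coefficients.

At low friction neither mechanism is efficient alone. The medium needs a time $1/\beta$. The wall thermalizes a particle of speed $s$ in a time $1/(\alpha s)$, which is unbounded for slow particles. Diffusion, however, changes a speed $s$ in a time $s^2/\sigma$. The last two times agree at $s=(\sigma/\alpha)^{1/3}$, which suggests the rate $\alpha^{2/3}\sigma^{1/3}$, independent of the friction. We prove this law and determine its range of validity and its constants.

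### 1.2. A brief history of the past results

#### 1.2.1. Results on hypocoercivity

Quantitative convergence without boundaries was developed in [12, 16, 23]. An entropy estimate of optimal order for convex potentials was recently obtained by Lu [20].

In bounded domains, convergence of large solutions without a rate goes back to Bonilla, Carrillo and Soler [6]. Absorbing walls were treated in [17]. Exponential decay with Maxwell walls in smooth domains was proved in weighted Lebesgue spaces by Bernou, Carrapatoso, Mischler and Tristani [4] and Carrapatoso and Mischler [10]; see also [25]. Explicit $L^2$ rates for specular walls are due to Eberle and Lörler [15] and Du, Feng and Zhu [14].

These results for reflecting walls take their coercivity from the medium, and so give rates of order at most $\beta$ at low friction. The theory of [13] can use the wall, under a uniform control condition that slow free particles do not satisfy. We know of no earlier result giving the enhanced rate, or giving a uniform exponential contraction of the relative entropy in general domains.

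#### 1.2.2. Results on limiting models

A collisionless gas with diffusive walls relaxes only algebraically [2, 5]. The survival rate of a randomly accelerated particle between absorbing walls was computed numerically by Burkhardt [9]. For elliptic operators with a large incompressible drift, first integrals govern the limiting spectrum [3, 11, 24]. Section 4 follows this idea, with a degenerate diffusion and with the billiard as the drift.

### 1.3. The Fokker-Planck equation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain. We consider
$$\partial_tf+v\cdot\nabla_xf=\nabla_v\cdot(\sigma\nabla_vf+\beta vf).$$
Dividing velocities by $\sqrt{\sigma/\beta}$ and multiplying time by the same factor makes both coefficients equal to $\nu=\beta^{3/2}\sigma^{-1/2}$. Let $M$ be the standard Gaussian density and write $f=hM/|\Omega|$. Then
$$\partial_th+Ah=0,\qquad A=v\cdot\nabla_x-\nu\mathcal L,\qquad \mathcal L=\Delta_v-v\cdot\nabla_v.\tag{1.1}$$

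### 1.4. Boundary conditions

Let $n$ be the outward normal, and set
$$\gamma_\pm=\{(x,v)\in\partial\Omega\times\mathbb R^d:\pm v\cdot n>0\},\qquad d\gamma=|\Omega|^{-1}|v\cdot n|M\,dS\,dv.$$
We write $h_\pm$ for the traces on $\gamma_\pm$, and $v^*=v-2(v\cdot n)n$. The Maxwell condition, with the wall at the temperature of the medium, is
$$h_-(x,v)=(1-\alpha)h_+(x,v^*)+\alpha Dh_+(x),\qquad Dh_+=\sqrt{2\pi}\int h_+(v\cdot n)_+M\,dv.\tag{1.2}$$
It is specular for $\alpha=0$ and diffusive for $\alpha=1$.

### 1.5. The equilibrium state and the Lyapunov functional

The equilibrium is $d\mu=|\Omega|^{-1}M\,dx\,dv$. For a probability density $h$ with respect to $\mu$, the excess free energy is
$$H(h)=\int h\log h\,d\mu.$$
The norms of $L^2(\mu)$ and $L^2(\gamma)$ are $\|\cdot\|$ and $\|\cdot\|_\gamma$. The semigroup of (1.1)–(1.2) is $P_t$, and $\|P_t\|_0$ is its norm on the space $L^2_0(\mu)$ of functions of mean zero. Constants $c,C>0$ depend only on $\Omega$ unless stated otherwise.

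### 1.6. Main results, difficulties, and our strategy

Define
$$\lambda=\min\{\nu+\alpha^{2/3}\nu^{1/3},\ \nu^{-1}\}.$$
In the original variables this is the rate in the abstract. Theorems 3.2 and 3.5 give, for all $\nu>0$ and $\alpha\in[0,1]$,
$$1-C\lambda t\le\|P_t\|_0\le e^{\pi/2}e^{-c\lambda t},\qquad H(P_th)\le2e^{-c\lambda t}H(h).$$
Theorem 4.1 gives exact constants as $\nu\to0$. For example, in a three-dimensional container with ergodic billiard and $\nu\ll\alpha\ll1$, the gap in the original variables is asymptotic to
$$2.338\ldots\,\Big(\frac{\alpha|\partial\Omega|}{4|\Omega|}\Big)^{2/3}\sigma^{1/3}.$$

The first difficulty is that the wall dissipates only $h_+-Dh_+$. Estimating $Dh_+$ through the interior dissipation would lose the enhancement. We instead compare its values at the two ends of a particle flight, and prove a Poincaré inequality on the wall that is uniform in $\nu$ and in the time frequency.

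The second difficulty is that the $L^2$ estimate needs a time $\Lambda/\lambda$ to relax a density of height $e^\Lambda$. To remove the factor $\Lambda$, we show that such a density loses almost all its entropy in a time of order $1/\lambda$. For very large heights we use Serre's compensated integrability [22]. For the others we use a gain in $L^2$ on the fast particles.

### 1.7. Outline of the paper

Section 2 constructs the solution and proves the inequality on the wall. Section 3 proves the two decay estimates. Section 4 computes the low-friction limits, and Section 5 concludes.

## 2. Methodology: wall-to-wall flights

### 2.1. Construction of the solution

The backward characteristics $Y=(X,V)$ of (1.1) solve
$$dX=-V\,dt,\qquad dV=-\nu V\,dt+\sqrt{2\nu}\,dB.$$
A *flight* starts on $\gamma_+$ and stops at the first time $\tau>0$ with $X_\tau\in\partial\Omega$. We give flights the finite measure $\mathbf n=\int_{\gamma_+}\mathbb P_z\,d\gamma(z)$.

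**Lemma 2.1.** *Under $\mathbf n$, the law of $Y_\tau$ is $\gamma$ restricted to $\gamma_-$. Moreover, for $\varphi\ge0$,*
$$\mathbf n\int_0^\tau\varphi(Y_t)\,dt=\int\varphi\,d\mu.\tag{2.1}$$

*Proof.* Take $V$ stationary on $\mathbb R$ and $X_t=x-\int_0^tV$, with $x$ distributed as $|\Omega|^{-1}dx$ on $\mathbb R^d$. The resulting $\sigma$-finite law $\mathbf Q$ is stationary.

For fixed $V$, the map $(t,y)\mapsto y+\int_0^tV$ on $\mathbb R\times\partial\Omega$ is locally Lipschitz with Jacobian $|V_t\cdot n(y)|$. By the area formula, almost every path meets $\partial\Omega$ at locally finitely many times, always transversally and at points of differentiability. The same formula gives Rice's identity
$$\mathbf Q\sum_{t:X_t\in\partial\Omega}G(t,Y_{t+\cdot})=\int_{\mathbb R}\int_{\gamma_+\cup\gamma_-}\mathbb E_zG(t,Y)\,d\gamma(z)\,dt.$$
Visits to $\Omega$ have finite duration, since $\mathbb P(X_t\in\Omega)\to0$ as $|t|\to\infty$. Counting visits once by their entrance and once by their exit proves the first claim. Selecting the visit that contains time $0$ proves (2.1). ∎

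Join flights into a Markov process $Z$ as follows. When a flight ends at $(y,v)$, the next one starts at $(y,v^*)$ with probability $1-\alpha$. Otherwise its initial velocity is drawn from $\sqrt{2\pi}(v\cdot n)_+M\,dv$.

By Lemma 2.1, successive flights form a stationary sequence under $\mathbf n$. Poincaré recurrence shows that collision times do not accumulate. By (2.1), the suspension of this sequence is a stationary process with marginal $\mu$, whose collisions have intensity $dt\,d\gamma$. Thus $P_th(z)=\mathbb E_zh(Z_t)$ is a strongly continuous Markov semigroup on $L^2(\mu)$ that preserves $\mu$. We denote its generator by $-A$. For $\nu=\alpha=0$ the same construction defines the billiard flow almost everywhere.

### 2.2. Green's formula and the balance laws

The space $\mathcal C=(1+A)^{-1}L^\infty$ is a core for $A$ and is invariant under $P_t$. Test functions $\psi$ are smooth on $\overline\Omega\times\mathbb R^d$, with derivatives of polynomial growth.

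**Lemma 2.2.** *Every $u\in\mathcal C$ has $\nabla_vu\in L^2(\mu)$ and bounded traces satisfying (1.2). For real $u$ and $\Phi\in C^2$,*
$$\begin{aligned}\int\psi\Phi'(u)Au\,d\mu={}&\int\big[\nu\nabla_vu\cdot\nabla_v(\psi\Phi'(u))-\Phi(u)\,v\cdot\nabla_x\psi\big]d\mu\\&+\int_{\gamma_+}\psi\Phi(u_+)\,d\gamma-\int_{\gamma_-}\psi\Phi(u_-)\,d\gamma.\end{aligned}\tag{2.2}$$
*For complex $u$ and $\omega\in\mathbb R$,*
$$\mathbf n\big(|e^{i\omega\tau}u_-(Y_\tau)-u_+(Y_0)|^2;\ \tau\le2\big)\le4\|(A-i\omega)u\|^2+4\nu\|\nabla_vu\|^2.\tag{2.3}$$

*Proof.* First let $u=(1+A)^{-1}G$ with $G\in C_c^\infty(\Omega\times\mathbb R^d)$. From a compact set, a collision before time $t$ has probability $o(t)$. Hence $A$ acts in distributions as in (1.1), and $u$ is smooth in the interior by Hörmander's theorem.

Set $u_+(z)=\mathbb E_z\int_0^\infty e^{-t}G(Z_t)\,dt$ and define $u_-$ by (1.2). The process $u(Z_t)+\int_0^tAu(Z_s)\,ds$ is a martingale, bounded on finite time intervals. Apply the strong Markov property at the collision times, and martingale convergence along stopping times increasing to them. This shows that $u(Y_t)$ tends to $u_+(Y_0)$ and $u_-(Y_\tau)$ at the two ends of almost every flight.

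During a flight the quadratic variation is $2\nu\int|\nabla_vu|^2dt$, so $\nabla_vu\in L^2(\mu)$. Apply Itô's formula to $\psi\Phi(u)$ and to $e^{i\omega t}u$ along a flight, and integrate using (2.1). This gives (2.2), after an integration by parts in $v$, and (2.3).

For $G\in L^\infty$, approximate $G$ boundedly and almost everywhere. The functions $u$, $Au$, $u_\pm$ converge boundedly and almost everywhere. The gradients converge in $L^2$ by (2.2) with $\psi=1$ and $\Phi(s)=s^2$. ∎

Thus $P_t$ solves (1.1)–(1.2). In smooth domains it is the usual semigroup, because bounded solutions there are renormalized [21] and hence unique.

Writing $U=Du_+$, we obtain from (2.2)
$$\mathcal E(u):=\operatorname{Re}\langle Au,u\rangle=\nu\|\nabla_vu\|^2+\alpha(1-\tfrac\alpha2)\|u_+-U\|_\gamma^2.\tag{2.4}$$
For a solution $h$ with data in $\mathcal C$ we also have
$$\frac d{dt}\int\psi h\,d\mu=\int h(v\cdot\nabla_x\psi+\nu\mathcal L\psi)\,d\mu-\int_{\gamma_+}\psi h_+\,d\gamma+\int_{\gamma_-}\psi h_-\,d\gamma.\tag{2.5}$$

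### 2.3. A Poincaré inequality on the wall

**Lemma 2.3.** *There is $\nu_0\in(0,1]$ with the following property. For $\nu\le\nu_0$, $\omega\in\mathbb R$ and $U\in L^2(\partial\Omega)$, there is $a\in\mathbb C$ such that*
$$\|U-a\|_{L^2(\partial\Omega)}^2+\min(1,\omega^2)|a|^2\le C\mathcal J,$$
*where $\mathcal J=\mathbf n\big(|e^{i\omega\tau}U(X_\tau)-U(X_0)|^2;\ \tau\le2\big)$.*

*Proof.* **Step 1: the exit law.** A path from $(x,v)$ satisfies $X_t=x-s_\nu(t)v-\sqrt\nu N_t$, where $s_\nu(t)=(1-e^{-\nu t})/\nu$. For each Brownian path, $N$ is bounded in $C^1[0,2]$ uniformly in $\nu\le1$.

Fix the noise. Then $X_t=y$ exactly when $v=(x-y-\sqrt\nu N_t)/s_\nu(t)$. If $v$ has a continuous density $\psi$, the area formula shows that $(\tau,X_\tau)$ has the density
$$k_x^\nu(t,y)=\mathbb E\big[\psi(v)\,|V_t\cdot n(y)|\,s_\nu(t)^{-d}\,\mathbf 1\{X_r\in\Omega\text{ for }0<r<t\}\big]$$
with respect to $dt\,dS(y)$.

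Fix $x_0\in\partial\Omega$. Choose $\psi$ compactly supported where $|v|>\operatorname{diam}\Omega$ and $-v$ lies in the open inward cone of a Lipschitz chart at $x_0$. Then $k^0_{x_0}$ is a probability density supported in $t\le1$.

Wherever $k^0_{x_0}(t,y)>0$, the segment from $x_0$ to $y$ starts inside the cone, stays in $\Omega$, and ends transversally at a point of differentiability. Every $C^1$-close curve from a nearby boundary point to $y$ therefore stays in $\Omega$. Fatou's lemma gives $\liminf k_x^\nu\ge k_{x_0}^0$, and so
$$\int(k_{x_0}^0-k_x^\nu)_+\,dt\,dS\to0\qquad\text{as }(x,\nu)\to(x_0,0).\tag{2.6}$$

**Step 2: one component of the wall.** By (2.6), $\int_{t\le2}\min(k^\nu_x,k^\nu_{x'})\ge1/2$ for small $\nu$ and for $x,x'$ in a neighborhood $\Gamma$ of $x_0$. Hence $|U(x)-U(x')|^2\le4(e(x)+e(x'))$, where
$$e(x)=\int_{t\le2}|e^{i\omega t}U(y)-U(x)|^2k_x^\nu\,dt\,dS.$$
Since $\psi\le C(v\cdot n(x))_+M$ for almost every $x\in\Gamma$, we have $\int_\Gamma e\le C\mathcal J$. A finite covering gives constants $a_j$ with $\|U-a_j\|^2_{L^2(\Gamma_j)}\le C\mathcal J$ on each of the finitely many components $\Gamma_j$ of $\partial\Omega$.

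**Step 3: joining the components.** Let $p^\nu_{jl}$ be the density of $\tau$ under $\mathbf n$ on flights from $\Gamma_j$ to $\Gamma_l$. The laws of $X_0$ and $X_\tau$ are multiples of $dS$, so Step 2 gives
$$\int_1^2|e^{i\omega t}a_l-a_j|^2p_{jl}^\nu(t)\,dt\le C\mathcal J.$$
The argument of Step 1, with $x$ a fixed point of differentiability and $\psi=(v\cdot n)_+M$, gives $\int_1^2(p^0_{jl}-p^\nu_{jl})_+\to0$. Scaling the speed shows that $p_{jl}^0$ is either identically zero, or continuous and positive. In the second case we call $j$ and $l$ adjacent.

Both the integral and the supremum of $|e^{i\omega t}a_l-a_j|^2$ over $[1,2]$ are comparable to $|a_l-a_j|^2+\min(1,\omega^2)|a_l|^2$. This quantity is therefore at most $C\mathcal J$ for adjacent indices and small $\nu$.

Some pair, possibly with $j=l$, is adjacent. It remains to show that the adjacency graph is connected. Split the components into two nonempty groups. Some point of $\Omega$ is equidistant from them, so an open ball in $\Omega$ touches them at points $x$ and $y$. Choose small exterior balls near $x$ and $y$. Each line meeting both contains a chord of $\Omega$ with ends near $x$ and $y$. These lines have positive measure, so two components from different groups are adjacent. ∎

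## 3. Theoretical estimates

We speak of the *wall regime* when $\nu\le\min(\alpha,\nu_0)$. There we set $\delta=(\nu/\alpha)^{1/3}$, so that $\alpha\delta\le\lambda\le2\alpha\delta$. Otherwise we are in the *bulk regime*, where we set $\delta=1$ and have $\lambda\asymp(\nu+\nu^{-1})^{-1}$.

Let $\langle v\rangle_s=(s^2+|v|^2)^{1/2}$. Fix a smooth radial cutoff $0\le\chi\le1$, equal to $1$ on $B_1$ and supported in $B_2$.

### 3.1. On the convergence rate in $L^2$

**Proposition 3.1.** *Let $u\in\mathcal C$ have mean zero, let $\omega\in\mathbb R$, and set $F=(A-i\omega)u$. Then $\|u\|\le C\lambda^{-1}\|F\|$. In the wall regime there is a constant $a$ such that $w=u-a$ satisfies*
$$\int\langle v\rangle_\delta|w|^2d\mu+\delta^3\|\nabla_vw\|^2+\|w_\pm\|_\gamma^2\le C\delta\lambda^{-2}\|F\|^2,\tag{3.1}$$
*and*
$$|a|+\|\mathbf 1_{|v|>\sqrt\delta}\,u\|\le C\delta^{1/4}\lambda^{-1}\|F\|.\tag{3.2}$$

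*Proof.* **The bulk regime.** We follow the space-time argument of [1]. Put $g=e^{-i\omega t}u$ and $\rho=\int gM\,dv$. The Gaussian Poincaré inequality gives $\|g-\rho\|\le\|\nabla_vu\|$. Integrating $(\partial_t+A)g=e^{-i\omega t}F$ against $M$ and $vM$ then gives
$$\|\nabla_{t,x}\rho\|_{H^{-1}((0,1)\times\Omega)}\le C(1+\nu)\|\nabla_vu\|+C\|F\|.$$
Nečas' inequality $\|\rho\|_{L^2}\le C\|\nabla\rho\|_{H^{-1}}$ holds for functions of mean zero on a bounded Lipschitz domain. So the right side also bounds $\|u\|$. Since $\nu\|\nabla_vu\|^2\le\|F\|\|u\|$, we get $\|u\|\le C(\nu+\nu^{-1})\|F\|$.

**The wall regime.** Set $Q^2=\alpha^{-1}\mathcal E(u)+\delta^{-1}\|F\|^2$. By (1.2) and (2.4),
$$\|u_\pm-U\|_\gamma\le CQ,\qquad\delta^{3/2}\|\nabla_vu\|\le Q.$$
Then (2.3) gives $\mathcal J\le CQ^2$.

Let $\omega_0<1/2$ be a small constant, fixed below. For $|\omega|\le\omega_0$ take $a$ from Lemma 2.3, and for $|\omega|>\omega_0$ take $a=0$. In both cases the lemma yields
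$$\|w_\pm\|_\gamma+|\omega a|\le CQ.$$
In the first case $C$ does not depend on $\omega_0$.

We use the multiplier $b=x\cdot v/\langle v\rangle_\delta$, of Lions–Perthame type [19]. It satisfies
$$|b|\le C,\qquad|\nabla_vb|\le C/\langle v\rangle_\delta,\qquad v\cdot\nabla_xb=|v|^2/\langle v\rangle_\delta.$$
Apply (2.2) with $\psi=b$ and $\Phi(s)=s^2$ to the real and imaginary parts of $w$. Since $Aw=i\omega w+i\omega a+F$,
$$\int\frac{|v|^2}{\langle v\rangle_\delta}|w|^2d\mu\le C\Big(Q^2+\frac\nu\delta\|\nabla_vw\|\|w\|+\|F\|\|w\|+\Big|\omega a\int bw\,d\mu\Big|\Big).$$
Let $\mathcal N^2=\int\langle v\rangle_\delta|w|^2d\mu$, so that $\mathcal N^2\ge\delta\|w\|^2$. Since $\nu\le\delta^3$, the two middle terms are at most $CQ\mathcal N$. The Poincaré inequality on $\{|v|<2\delta\}$ bounds $\mathcal N^2$ by $C$ times the left side plus $C\delta^3\|\nabla_vw\|^2$. Therefore
$$\mathcal N^2\le CQ^2+C\Big|\omega a\int bw\,d\mu\Big|.\tag{3.3}$$

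The last term is present only for $0<|\omega|\le\omega_0$. In that case we claim that
$$\Big|\int\varphi w\,d\mu\Big|\le C\sqrt{\log(2/|\omega|)}\,(\mathcal N+Q)\qquad\text{for }\varphi\in\{1,b\}.\tag{3.4}$$
If $|\omega|\le\delta$, this follows from Cauchy–Schwarz and $\int\langle v\rangle_\delta^{-1}d\mu\le C\log(2/\delta)$.

If $s=|\omega|>\delta$, put $\psi=\varphi\chi(v/s)$. Cauchy–Schwarz handles $\varphi-\psi$ in the same way. For $\psi$, formula (2.2) with $\Phi$ the identity gives
$$s\Big|\int\psi w\,d\mu\Big|\le\int_{|v|<2s}|v||w|\,d\mu+\nu\|\nabla_v\psi\|\|\nabla_vw\|+C\|\psi\|_\gamma Q+\|\psi\|\|F\|+Cs|\omega a|.$$
We have $\|\nabla_v\psi\|\le C\delta^{-1/2}$, $\|\psi\|_\gamma\le Cs$ and $\|\psi\|\le C\sqrt s$. So the right side is at most $Cs(\mathcal N+Q)$, which proves (3.4).

Since $a=-\int w\,d\mu$, the last term of (3.3) is at most $C|\omega|\log(2/|\omega|)(\mathcal N+Q)^2$. Choosing $\omega_0$ small gives $\mathcal N\le CQ$. Because $u$ has mean zero,
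$$\delta\|u\|^2\le\delta\|w\|^2\le C\big(\alpha^{-1}\|F\|\|u\|+\delta^{-1}\|F\|^2\big).$$
Thus $\|u\|\le C\|F\|/(\alpha\delta)$ and $Q^2\le C\delta\lambda^{-2}\|F\|^2$, which proves (3.1). Finally, (3.2) follows from $|a|\le C\sqrt{\log(2/\delta)}\,\mathcal N$ and $\|\mathbf 1_{|v|>\sqrt\delta}\,w\|\le\delta^{-1/4}\mathcal N$. ∎

We can now prove the first main theorem.

**Theorem 3.2.** *For all $\nu>0$, $\alpha\in[0,1]$ and $t\ge0$,*
$$1-C\lambda t\le\|P_t\|_0\le e^{\pi/2}e^{-c\lambda t}.$$

*Proof.* Wei's theorem [24, Theorem 1.3] states that if an $m$-accretive operator satisfies $\|(A-i\omega)u\|\ge r\|u\|$ for all real $\omega$, then $\|e^{-tA}\|\le e^{\pi/2-rt}$. The upper bound follows from Proposition 3.1.

For the lower bound with $\nu\le1$, take $\varphi=\chi(v/\delta)$. Its variance is at least $c\delta^d$, and it is unchanged by specular collisions. Itô's formula for the stationary process gives
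$$|\langle P_t\varphi-\varphi,\varphi\rangle|\le t\Big(\nu\|\mathcal L\varphi\|_{L^1(\mu)}+2\alpha\int_{\gamma_+}\varphi\,d\gamma\Big)\le Ct(\nu\delta^{-2}+\alpha\delta)\delta^d\le C\lambda t\,\delta^d.$$

For $\nu\ge1$, take a nonzero $\eta\in C_c^\infty(\Omega)$ of mean zero, and set $\varphi=\eta-\nu^{-1}v\cdot\nabla\eta$. Then $A\varphi=-\nu^{-1}\nabla^2\eta(v,v)$, so $\|P_t\varphi-\varphi\|\le Ct/\nu$. ∎

### 3.2. On the convergence rate of the free energy

Put $\Psi(s)=s\log_+s$ and $\Theta(r|s)=r\log(r/s)-r+s$. We use Young's inequality in the form
$$pr\le\Theta(r|s)+s(e^p-1),\qquad p\in\mathbb R.\tag{3.5}$$

Consider first $h_t=P_th_0$, where $h_0\in\mathcal C$ is a probability density with $\inf h_0>0$ and $h_0\le e^\Lambda$, $\Lambda\ge1$. With $U=Dh_+$, define
$$E=\int|v|^2h\,d\mu,\quad I=\int\frac{|\nabla_vh|^2}h\,d\mu,\quad W=\int_{\gamma_+}\Theta(h_+|U)\,d\gamma,\quad\mathcal U=\int_{\gamma_+}U\,d\gamma.$$
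Formula (2.2) with $\Phi(s)=s\log s$, together with convexity in (1.2), gives
$$\int_0^\infty(\nu I+\alpha W)\,dt\le H(h_0)\le\Lambda.\tag{3.6}$$
An overline denotes the time average over $[0,T]$, where $\lambda T\ge4$. In particular $T\ge2$.

**Lemma 3.3.** *In the wall regime,*
$$\overline W+\overline{\mathcal U}+\overline E\le C\Big(1+\frac{\delta\Lambda}{\lambda T}\Big),\tag{3.7}$$
$$\frac1T\int_0^T\!\!\int_{|v|\le\sqrt\delta}h\,d\mu\,dt\le C\Big(\frac1{\lambda T}+\sqrt\delta\,(1+\delta\Lambda)\Big).\tag{3.8}$$

*Proof.* The bound on $\overline W$ follows from (3.6).

Using a partition of unity and the cones of the charts, choose a compactly supported test function $0\le\psi\le1$ with $\psi=0$ on $\gamma_-$ and $D\psi\ge c$. By (2.5), the time average of $\int_{\gamma_+}\psi h_+\,d\gamma$ is at most $C$. By (3.5) with $p=-\psi$,
$$\mathcal U\le C\Big(W+\int_{\gamma_+}\psi h_+\,d\gamma\Big).$$
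This bounds $\overline{\mathcal U}$.

Next take $\psi=x\cdot v$ in (2.5). The interior term is at least $E/2-C$. The wall terms are bounded by $C(W+\mathcal U)$, by (3.5) with $p=|v|$. Also $|\int\psi h\,d\mu|\le C\Lambda$ at all times, again by (3.5). This proves (3.7).

For (3.8), let $r=\langle v\rangle_{K\delta}$ and
$$\psi_0=\frac1{\alpha r}-\epsilon\,\frac{x\cdot v}{r^2},\qquad\psi=\psi_0\,\chi(v/\sqrt\delta).$$
Since $\nu=\alpha\delta^3$,
$$v\cdot\nabla_x\psi_0+\nu\Delta_v\psi_0\le-(\epsilon-3K^{-3})\frac{|v|^2}{r^2}-(d-C\epsilon)\frac{\delta^3}{r^3}.$$
Fix $\epsilon$ small and then $K$ large, so that the right side is at most $-c$. The friction and the cutoff contribute at most $C\delta^{3/2}$. Hence
$$v\cdot\nabla_x\psi+\nu\mathcal L\psi\le-c\,\mathbf 1_{|v|\le\sqrt\delta}+C\delta^{3/2}.$$

We may assume $\epsilon|x|\le1/4$ on $\Omega$, so that $|\alpha r\psi_0-1|\le\alpha/4$. Then $0\le\psi\le C/\lambda$ and $(1-\alpha)\psi(x,v^*)\le\psi(x,v)$. The wall terms in (2.5) are therefore at most $\alpha\int_{\gamma_-}\psi U\,d\gamma\le C\sqrt\delta\,\mathcal U$. Integrating in time and using (3.7) proves (3.8). ∎

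**Proposition 3.4.** *For each $\varepsilon>0$ there is $N=N(\varepsilon,\Omega)$ with the following property. If $\Lambda\ge N$, $\lambda T\ge N$ and $h_0\le e^\Lambda$ is a probability density, then $\int\Psi(P_Th_0)\,d\mu\le\varepsilon\Lambda$.*

*Proof.* Approximating $h_0$ by $(1-1/k)\,k(k+A)^{-1}h_0+1/k$, we may assume the setting above.

**Step 1: the force on the wall.** Let $f=hM/|\Omega|$, extended by zero outside $\Omega$, and let $\rho=\int f\,dv$ and $j=\int vf\,dv$. Integration by parts in $v$ gives
$$\|j\|_{L^1}\le\sqrt I,\qquad E+\iint\frac{|\nabla_vf|^2}f\,dx\,dv=I+2d.\tag{3.9}$$
By (2.5), in the sense of distributions on $\mathbb R^d$,
$$\partial_t\rho+\operatorname{div}j=0,\qquad\partial_tj+\operatorname{div}\int v\otimes v\,f\,dv=-\nu j-\mathbf F\,dS,$$
where $\mathbf F=|\Omega|^{-1}\int v\,(v\cdot n)h_\pm M\,dv$.

Condition (1.2) gives $\mathbf F\cdot n\ge c\alpha U$ and
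$$\mathbf F_{\rm tan}=\alpha|\Omega|^{-1}\int v_{\rm tan}(v\cdot n)_+h_+M\,dv.$$
Write $W=\int_{\partial\Omega}W_y\,dS(y)$. Apply (3.5) with $p$ equal to $\epsilon$ times a tangential component of $v$. For $0<\epsilon\le1$ this gives $|\mathbf F_{\rm tan}|\le\alpha(C\epsilon U+W_y/\epsilon)$.

Let $\mathbf e$ be a smooth vector field with $\mathbf e\cdot n\ge c$ almost everywhere on $\partial\Omega$. Fixing $\epsilon$ small, we get
$$|\mathbf F|\le C\,\mathbf e\cdot\mathbf F+C'\alpha W_y.$$
Let $0\le\theta\le1$ be a smooth time cutoff supported in $(t_0,t_0+1)$ and equal to $1$ on the middle third $\mathsf J$. Testing the momentum equation with $\theta\mathbf e$ and using (3.9) gives
$$\iint\theta|\mathbf F|\,dS\,dt\le C\mathcal K,\qquad\mathcal K=\int_{t_0}^{t_0+1}\big(1+(1+\nu^2)I+\alpha W\big)dt.$$

**Step 2: compensated integrability.** Serre's inequality [22, Theorem 2.3] states that a bounded, compactly supported, symmetric positive semidefinite tensor $\mathbf A$ on $\mathbb R^{1+d}$ satisfies
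$$\int(\det\mathbf A)^{1/d}\le C_d\,\|\operatorname{Div}\mathbf A\|_{\mathcal M}^{1+1/d},$$
where the norm is the total mass of the measure. Take $\mathbf A=\theta\int(1,v)\otimes(1,v)f\,dv$. By Step 1, its divergence has mass at most $C\mathcal K$. Its determinant is $(\theta\rho)^{d+1}\det\Sigma$, where $\Sigma$ is the covariance of the velocity law $p=f/\rho$. Jensen's inequality gives
$$\frac1{|\mathsf J|}\int_{\mathsf J}\!\int\rho\log(\rho\det\Sigma)\,dx\,dt\le C+C\log\mathcal K.$$

Let $S=-\int p\log p\,dv$. Gaussians maximize entropy at given covariance, so $2S\le\log\det\Sigma+C$. Hence
$$H(h)\le\int\rho\big(\log(\rho\det\Sigma)-3S\big)dx+\tfrac12E+C.$$
The Euclidean logarithmic Sobolev inequality gives $-S\le\frac d2\log\int|\nabla p|^2/p+C$. Using Jensen's inequality, (3.9) and the monotonicity of $H$, we obtain for $t_0\le T-1$
$$H(h_T)\le C+C\int_{t_0}^{t_0+1}E\,dt+C\log\mathcal K.$$

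Average this over $t_0$. By (3.6), the average of $\mathcal K$ is at most
$$C\big(1+(\nu+\nu^{-1})\Lambda/T\big)\le C\Lambda\delta^{-2}.$$
Also $\overline E\le C+C\Lambda/(\lambda T)$, by (3.7) in the wall regime and by (3.6) and (3.9) in the bulk regime. Since $\int\Psi(h)\,d\mu\le H(h)+1$, we conclude that
$$\int\Psi(h_T)\,d\mu\le C_1\Big(1+\frac\Lambda{\lambda T}+\log\Lambda+\log\frac1\delta\Big).$$
This proves the proposition unless $C_1\log(1/\delta)>\varepsilon\Lambda/4$.

**Step 3: moderate heights.** In the remaining case $e^\Lambda\le\delta^{-K}$, with $K=4C_1/\varepsilon$. We are therefore in the wall regime. If $N$ is large, then $\delta$ is as small as we wish and $\delta\Lambda\le1$.

Let $\Pi$ denote multiplication by $\mathbf 1_{|v|>\sqrt\delta}$. Put $\ell=\lceil4K\rceil$ and $T'=T/(2\ell)$. For $g\in L^2_0(\mu)$ we have
$$\frac1{T'}\int_{T'}^{2T'}\|\Pi P_tg\|^2dt\le C\sqrt\delta\,\|g\|^2.\tag{3.10}$$
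To see this, take $\theta\in C_c^\infty(0,3)$ equal to $1$ on $[1,2]$. The function $u=\theta(t/T')P_tg$ solves $(\partial_t+A)u=\theta'(t/T')P_tg/T'$. Apply (3.2), which extends to the domain of $A$, to its Fourier transform in time. Plancherel's theorem and $\lambda T'\ge4$ give (3.10).

Define $g_0=h_0$ and $g_i=\Pi P_{t_i}g_{i-1}$, so that $0\le g_i\le h_{t_1+\dots+t_i}$. Estimate (3.8) holds on every time interval of length $T'$. By (3.8), (3.10) and Chebyshev's inequality, we can choose $t_i\in[T',2T']$ such that
$$\int(g_{i-1}-g_i)\,d\mu\le C\Big(\frac1{\lambda T'}+\sqrt\delta\Big),\qquad\|g_i\|\le1+C\delta^{1/4}\|g_{i-1}\|.$$
For small $\delta$ we have $C\delta^{1/4}\le\delta^{1/8}\le1/2$. Since $\|g_0\|\le\delta^{-K/2}$, it follows that $\|g_\ell\|\le3$.

At time $s=\sum t_i\le T$ we thus have $h_s=g_\ell+r$, where $0\le r\le e^\Lambda$. For large $N$, $\int r\,d\mu\le\varepsilon/4$. By convexity,
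$$\int\Psi(h_T)\,d\mu\le\int\Psi(h_s)\,d\mu\le2\|g_\ell\|^2+(\Lambda+1)\int r\,d\mu\le\varepsilon\Lambda.\qquad∎$$

The second main theorem follows by decomposing a density into level sets.

**Theorem 3.5.** *For all $\nu>0$, $\alpha\in[0,1]$ and every probability density $h$,*
$$H(P_th)\le2e^{-c\lambda t}H(h).$$
*The order of the rate is optimal: $\sup_hH(P_th)/H(h)\ge1-C\lambda t$.*

*Proof.* Let $H=H(h)=\int\Theta(h|1)\,d\mu$ be finite, and let $P=P_T$. Fix $\varepsilon>0$ and let $N$ be as in Proposition 3.4. Take $\lambda T\ge N$ and an integer $J\ge\max(3,N/\log2)$.

Write $h=h'+h''$ with $h'=\min(h,2^J)$. Let $E_j=\{h>2^j\}$ and $a_j=\mu(E_j)\le2^{-j}$. Then
$$h''\le\sum_{j\ge J}2^j\mathbf 1_{E_j},\qquad\sum_{j\ge J}j2^ja_j\le CH,\qquad\int h''d\mu\le CH/J.$$
We omit indices with $a_j=0$. The functions $u_j=P\mathbf 1_{E_j}$ take values in $[0,1]$, so
$$\frac{\log_+(2^ju_j)}{j\log2}\le\frac{\log_+(u_j/a_j)}{\log(1/a_j)}.$$
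Proposition 3.4, applied to $\mathbf 1_{E_j}/a_j$, therefore gives $\int u_j\log_+(2^ju_j)\,d\mu\le\varepsilon ja_j$. Convexity of $\Psi$ with the weights $j^{-2}$ yields
$$\int\Psi(Ph'')\,d\mu\le\sum_{j\ge J}2^ja_j(\varepsilon j+2\log j)\le C\Big(\varepsilon+\frac{\log J}J\Big)H.$$
Since $(h'-1)^2\le C2^J\Theta(h|1)$, we also have
$$\|Ph'-1\|^2\le C2^J\|P\|_0^2H+CH/J.$$

The function $\Theta(1+s|1)$ is comparable to $|s|\log(1+|s|)$. Hence $\Theta(p+q|1)\le C\big((p-1)^2+q+\Psi(q)\big)$ for $p,q\ge0$. Altogether,
$$H(Ph)\le C\Big(2^J\|P_T\|_0^2+\varepsilon+\frac{\log J}J\Big)H.$$
Choose $\varepsilon$ small, then $J$ large, and then $\lambda T$ large by Theorem 3.2. The factor is then at most $1/2$, and iteration proves the decay.

For optimality, take $h=1+s\varphi$ with $\varphi$ bounded and of mean zero, and let $s\to0$. This shows that the supremum is at least $\|P_t\|_0^2$. ∎

## 4. Low-friction limits

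### 4.1. Results by varying the boundary condition

Let $\mathfrak g(\nu,\alpha)=-\lim_{t\to\infty}t^{-1}\log\|P_t\|_0$. We describe its asymptotics with three constants.

First, let $K_\alpha=\xi\cdot\nabla_x-\Delta_\xi$ on $L^2(\Omega\times\mathbb R^d)$, with the wall condition $u_-(\xi)=(1-\alpha)u_+(\xi^*)$. Precisely, $-K_\alpha$ generates the frictionless process that is killed with probability $\alpha$ at each collision and is otherwise reflected specularly. Set
$$\kappa(\Omega,\alpha)=\inf\operatorname{Re}\operatorname{spec}K_\alpha.$$

Next, call a function *invariant* if the billiard flow preserves it almost everywhere. Such a function is constant on chords, which defines its traces. On invariant functions consider the closed forms
$$q(\varphi)=\iint|\nabla_\xi\varphi|^2dx\,d\xi+\int_{\gamma_+}|\varphi_+|^2|\xi\cdot n|\,dS\,d\xi,\qquad q_0(\varphi)=\|\nabla_v\varphi\|^2.$$
Let $m(\Omega)$ be the infimum of $q$ over invariant unit vectors of $L^2(\Omega\times\mathbb R^d)$. Let $m_0(\Omega)$ be the infimum of $q_0$ over invariant unit vectors of $L_0^2(\mu)$.

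**Theorem 4.1.** *As $\nu\to0$:*

*(a) for fixed $\alpha\in(0,1]$, $\ \mathfrak g\sim\kappa(\Omega,\alpha)\,\nu^{1/3}$;*

*(b) if $\alpha\to0$ and $\nu/\alpha\to0$, $\ \mathfrak g\sim m(\Omega)\,\alpha^{2/3}\nu^{1/3}$;*

*(c) for $\alpha=0$, $\ \mathfrak g\sim m_0(\Omega)\,\nu$.*

*The three constants are positive and finite. The spectral gap of $A$ has the same asymptotics.*

*Proof.* Fix a sequence $(\nu_k,\alpha_k)$. Put $\epsilon=\alpha$ in (a) and (b), and $\epsilon=\nu$ in (c). Recall that $\delta\to0$ in (a) and (b), while $\delta=1$ in (c). With $v=\delta\xi$,
$$A=\epsilon\delta B_k,\qquad B_k=\epsilon^{-1}\xi\cdot\nabla_x-\Delta_\xi+\delta^2\xi\cdot\nabla_\xi.$$
We let $B_k$ act on functions of mean zero in $L^2(M_k\,dx\,d\xi)$, where $M_k=e^{-\delta^2|\xi|^2/2}$.

In (a) and (b), $u_k\to u$ means that $u_k\sqrt{M_k}\to u$ in the limit space $L^2(\Omega\times\mathbb R^d)$. Subtracting the mean from a fixed function in $C_c^\infty$ does not change its limit, because $\int M_k\to\infty$. In (c), convergence is in $L^2_0(\mu)$, and $q$ stands for $q_0$.

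**Step 1: compactness.** Suppose that $F_k=(B_k-i\omega_k)u_k$ is bounded, with $\omega_k$ real. We show that a subsequence of $u_k$ converges. By density we may take $u_k\in\mathcal C$.

In (a) and (b), estimates (3.1)–(3.2) give $u_k=w_k+a_k$, where the constants $a_k$ tend to zero in norm and
$$\iint\big(\langle\xi\rangle_1|w_k|^2+|\nabla_\xi w_k|^2\big)M_k\,dx\,d\xi+\int_{\gamma_\pm}|w_{k,\pm}|^2|\xi\cdot n|M_k\,dS\,d\xi\le C.$$
Jensen's inequality gives $\|Dw_{k,+}\|^2_{L^2(\partial\Omega)}\le C\delta^{d+1}$. Hence
$$U_k=Du_{k,+}\to0\quad\text{in }L^2(\partial\Omega).\tag{4.1}$$

In (c), Proposition 3.1 and (2.4) bound $\|u_k\|$ and $\|\nabla_vu_k\|$, and hence $\||v|u_k\|$. Apply (2.2) with $\Phi(s)=s^2$ and $\psi=\chi(v/r)\,\mathbf e\cdot v$, where $\mathbf e$ is the transversal field used above. The wall term is $2\int_{\gamma_+}\chi(v/r)(\mathbf e\cdot n)(v\cdot n)|u_{k,+}|^2d\gamma$, and all other terms are bounded.

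In all cases, no mass escapes to $|\xi|=\infty$, and $(\xi\cdot n)u_{k,\pm}$ is bounded in $L^2(\partial\Omega\times B_r)$ for each $r$. By (2.2), the extension by zero satisfies
$$(\xi\cdot\nabla_x-i\epsilon\omega_k)(\mathbf 1_\Omega u_k)=\epsilon\mathbf 1_\Omega\big(F_k+\Delta_\xi u_k-\delta^2\xi\cdot\nabla_\xi u_k\big)-(\xi\cdot n)u_{k,\pm}\,dS.\tag{4.2}$$
By the trace theorem, the last term is bounded in $L^2(B_r;H^{-3/4}_x)$. Thus $\tilde u=\chi(\xi/r)\mathbf 1_\Omega u_k$ solves the same transport equation with right side $\operatorname{div}_\xi G_1+(1-\Delta_x)^{3/8}G_0$, where $G=(G_0,G_1)$ is bounded in $L^2$.

We now use the usual hypoelliptic multiplier; compare [7]. Let $\zeta$ be the Fourier variable of $x$, with $|\zeta|\ge1$. Put $p=\xi\cdot\zeta-\epsilon\omega_k$ and $\eta=|\zeta|^{7/8}$, and let $\hat u$ be the transform of $\tilde u$. Multiplying the equation by $\overline{\hat u}\,p/(p^2+\eta^2)$ gives
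$$\int_{|p|\ge\eta}|\hat u|^2d\xi\le C|\zeta|^{-1/8}\|\hat u\|_{H^1_\xi}\|\hat G\|_{L^2_\xi}.$$
The slab $\{|p|<\eta\}$ has width $2|\zeta|^{-1/8}$, so it contributes at most $C|\zeta|^{-1/8}\|\hat u\|^2_{H^1_\xi}$. Hence $\tilde u$ is bounded in $H^{1/16}(\mathbb R^{2d})$, and a subsequence converges to some $u$.

**Step 2: properties of the limit.** If $|\epsilon\omega_k|\to\infty$, then (4.2) forces $u=0$. Otherwise we may assume $\epsilon\omega_k\to\omega$.

In (b) and (c), the limit of (4.2) is $\xi\cdot\nabla_xu=i\omega u$, with specular traces. For almost every speed $s$, the restriction of $u$ to $|\xi|=s$ is then zero or an eigenfunction of the unit-speed billiard with frequency $\omega/s$. A unitary group on a separable space has only countably many eigenfrequencies. So $u=0$ unless $\omega=0$.

Thus $u$ is always invariant in (b) and (c). By (2.4), (4.1) and lower semicontinuity,
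$$q(u)\le\liminf\operatorname{Re}\langle B_ku_k,u_k\rangle.\tag{4.3}$$

**Step 3: convergence of the resolvents.** Let $R_k=(1+B_k)^{-1}$. We find an operator $R$ such that $F_k\to F$ implies $R_kF_k\to RF$. Since the $R_k$ are contractions, it suffices to treat $F_k$ obtained from a fixed $C_c^\infty$ function by subtracting its mean. Put $u_k=R_kF_k$. By Step 1, we only need to identify its limits.

In (a), let $T_1$ be the time of the first diffusive collision. Then
$$u_k(z)=\mathbb E_z\int_0^{T_1}e^{-t}F_k(Z_t)\,dt+\mathbb E_z\big[e^{-T_1}U_k(X_{T_1})\big].$$
Specular collisions preserve speed, so Girsanov's theorem removes the drift $-\delta^2\xi$ on bounded time intervals. It shows that the frictionless process is defined for almost every $z$, and that the laws up to $T_1$ converge to its law in total variation on such intervals.

For $z$ with an absolutely continuous law, $X_{T_1}$ has a law absolutely continuous with respect to $dS$. The $U_k$ are uniformly bounded, so by (4.1) the last term tends to zero in $L^1_{\rm loc}$. Hence $R=(1+B)^{-1}$, where $B=\alpha^{-1}\xi\cdot\nabla_x-\Delta_\xi$ with the killing wall. A dilation in $\xi$ identifies $B$ with $\alpha^{-2/3}K_\alpha$.

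In (b) and (c), let $\varphi$ be real, invariant and bounded, with bounded velocity support and $\nabla_\xi\varphi\in L^2$. We claim that it can be used in (2.2) when $\Phi$ is the identity.

Take a partition of unity $\eta_i$ subordinate to the charts and the interior, and mollifiers $\varrho_i$ supported in the corresponding inward cones. Set
$$\varphi^s=\sum_i\eta_i(x)\int\varphi(x+sy,\xi)\varrho_i(y)\,dy.$$
This function is admissible, by a further mollification in $\xi$. As $s\to0$ we have $\varphi^s\to\varphi$, $\nabla_\xi\varphi^s\to\nabla_\xi\varphi$ and $\xi\cdot\nabla_x\varphi^s\to0$ in $L^2$.

For the traces, fix $\xi$ and $r>0$. Consider the points $x\in\partial\Omega$ whose segment $x\mp(0,r]\xi$ lies in $\Omega$ within the chart. The segment translated by $sy$ also lies in $\Omega$, and $\varphi$ is constant on both. Averaging along them bounds the $L^1(|\xi\cdot n|dS)$ norm of $\varphi(x+sy,\xi)-\varphi_\pm(x,\xi)$ on these points by
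$$r^{-1}\|\varphi(\cdot+sy,\xi)-\varphi(\cdot,\xi)\|_{L^1},$$
which tends to zero with $s$. As $r\to0$, these points exhaust the non-grazing boundary. The traces therefore converge boundedly and in measure, which proves the claim.

Since $\varphi$ has specular traces, we obtain
$$\langle B_ku_k,\varphi\rangle=\iint\nabla_\xi u_k\cdot\nabla_\xi\varphi\,M_k\,dx\,d\xi+\frac\alpha\epsilon\int_{\gamma_+}(u_{k,+}-U_k)\varphi_+|\xi\cdot n|M_k\,dS\,d\xi.$$
The limit $u$ is invariant and satisfies $q(u,\varphi)+\langle u,\varphi\rangle=\langle F,\varphi\rangle$. Truncation and radial cutoff extend this identity to the whole form domain. It determines $u=RF$. The operator $R$ is self-adjoint and nonnegative, with norm $1/(1+m)$ in (b) and $1/(1+m_0)$ in (c).

**Step 4: convergence of the gap.** Steps 1 and 3 and a diagonal argument show that $R$ is compact. Let
$$\mathcal S=\{z:1/(1+z)\in\operatorname{spec}R\},\qquad s_*=\inf\operatorname{Re}\mathcal S.$$
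Then $s_*$ equals $\alpha^{-2/3}\kappa$, $m$ or $m_0$ in the three cases.

Radial test functions show that $m$ and $m_0$ are finite. In (a), take a nonzero $F\ge0$ in $C_c(\Omega\times\mathbb R^d)$. Paths without collisions contribute a lower semicontinuous function to $RF$, which is positive by the support theorem. Hence $RF\ge pF$ for some $p>0$. So $R$ has positive spectral radius, and $s_*<\infty$.

Let $r<s_*$. Suppose that, along a subsequence, $(B_k-z_k)u_k\to0$ with $\|u_k\|=1$ and $-1\le\operatorname{Re}z_k\le r$. By Step 1 we may assume $u_k\to u$, with $\|u\|=1$. In (b) and (c), (4.3) gives $s_*\le r$. In (a), Step 2 allows us to assume $z_k\to z$, and Step 3 gives $u=(1+z)Ru$, so again $s_*\le r$.

This contradiction and accretivity show that, for large $k$, $B_k-z$ is uniformly bounded below on $\operatorname{Re}z\le r$. By connectedness, this half-plane lies in the resolvent set. The Gearhart–Prüss theorem [24, Theorem 1.2] turns the uniform resolvent bound into decay at rate $r$. Hence $\mathfrak g\ge\epsilon\delta r$.

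Conversely, let $z_0\in\mathcal S$, and take a small closed disc centered at $z_0$ whose boundary misses $\mathcal S$. Suppose that, along a subsequence, $B_k$ has no spectrum in the disc. Steps 1 and 3 show that the resolvents are uniformly bounded on the boundary. By the maximum principle they are also uniformly bounded at $z_0$.

Passing to the limit, we can solve $u=R(F+(1+z_0)u)$ for every $F$. The range of $1-(1+z_0)R$ then contains that of $R$, so it is the whole space. This contradicts the Fredholm alternative. Hence $B_k$ has spectrum converging to $z_0$.

Since $\mathfrak g$ is at most the spectral gap, both are asymptotic to $\epsilon\delta s_*$. Finally, $s_*>0$ by Theorem 3.2. ∎

### 4.2. Results by varying the container

Let $e_d$ be the lowest eigenvalue of $-\Delta+|\xi|$ on $\mathbb R^d$. Thus $-e_1=-1.018\ldots$ is the first zero of $\operatorname{Ai}'$, and $-e_3=-2.338\ldots$ is the first zero of $\operatorname{Ai}$. Let
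$$\ell_\Omega=\frac{|S^{d-1}|}{|B^{d-1}|}\,\frac{|\Omega|}{|\partial\Omega|}$$
be the mean chord length of $\Omega$.

**Corollary 4.2.** *Every domain satisfies $m(\Omega)\le e_d\,\ell_\Omega^{-2/3}$ and $m_0(\Omega)\le2$. Both are equalities if the billiard is ergodic.*

*Proof.* Functions of the speed are invariant, and they are the only invariant functions in the ergodic case. On them, $q$ is $|\Omega|$ times the form of $-\Delta+|\xi|/\ell_\Omega$, whose ground state is radial. The first nonconstant radial eigenfunction of $-\mathcal L$ is $|v|^2-d$, with eigenvalue $2$. ∎

**Remark 4.3.** The ergodic case includes the stadium [8] and every interval. For the interval $(-1,1)$ used in [18], the low-friction gap in the original variables is asymptotic to:

| Wall | Gap |
|---|---|
| Specular | $2\beta$ |
| Weakly accommodating, $\nu\ll\alpha\ll1$ | $e_1(\alpha/2)^{2/3}\sigma^{1/3}$ |
| Diffusive | $\kappa(\Omega,1)\,\sigma^{1/3}$ |

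The kinetic energy rate $2\beta$ of [18] is thus the true low-friction rate for specular walls whenever the billiard is ergodic. This fails in a ball of dimension $d\ge2$, where the invariant $x_1v_2-x_2v_1$ gives $m_0\le1$.

## 5. Conclusion

We have determined the relaxation time of the kinetic Fokker-Planck equation with Maxwell walls, in $L^2$ and in free energy, for all coefficients and up to constants depending only on the container. The wall controls the rate as soon as its accommodation coefficient exceeds the normalized friction. It then accelerates the decay of all modes, including the spatially homogeneous ones.

The constants in Section 3 are not explicit. The exact constants of Section 4 concern the $L^2$ rate and do not cover the crossover $\alpha\asymp\nu$. Walls that thermalize on only part of the boundary are a natural next case, since trapped billiard orbits should then affect the exponent as well as the constant.
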